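# Worst cases of volume-based subset selection occur in random matrices

Claude

*Autonomous unpublished manuscript*

**Summary**

Column exchange algorithms search an $r\times N$ matrix for an $r\times n$ submatrix of locally maximum volume. On Haar random matrices they have been observed to do far better than their guarantees. We show that the bad cases are nevertheless present in these matrices. Let $n/r\geqslant 1$ be bounded and let $N$ be a sufficiently large fixed power of $r$. With probability tending to 1, there is a starting submatrix from which every volume-increasing exchange rule needs at least $\lfloor\exp(r^{1/3}/16)\rfloor$ steps. We also determine the norm of the pseudoinverse of the worst locally maximum volume submatrix, up to a constant factor for $n-r\geqslant\ln N$ and up to a logarithmic factor otherwise. The lower bounds are existence results: we do not claim that column pivoting leads to these submatrices.

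**KEYWORDS:** subset selection, locally maximum volume, random matrices, lower bounds, smoothed complexity

## 1 | INTRODUCTION

This paper concerns the choice of $n\geqslant r$ columns $\hat R$ in a matrix $R\in\mathbb R^{r\times N}$ by maximizing the volume $\mathcal V(\hat R)=\sqrt{\det\hat R\hat R^T}$. A submatrix has *locally maximum volume* if no exchange of one column increases its volume. The algorithm dominant of Osinsky [1] makes the best exchange for as long as it multiplies the squared volume by more than a threshold $c\geqslant1$. For $n=r$ this is the maxvol algorithm [2].

Two guarantees are proved in [1]. After column pivoting there are at most $2r\log_c n$ exchanges, and for $c=1$ the ratio $\|\hat R^+\|_2^2/\|R^+\|_2^2$ is $O(Nr/(n-r+1))$. The experiments of [1], on matrices with Haar distributed right singular vectors, are much better in both respects. At most $n$ exchanges sufficed even for $c=1$, and the ratio was about $r$ times smaller than its bound. We ask how far the two guarantees can be improved on this ensemble when the submatrix from which the search starts is arbitrary.

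To treat all exchange rules at once, we use the following notion. Here $R_{\mathcal I}$ is the submatrix in the columns $\mathcal I$.

**Definition 1.** Sets $\mathcal I_0,\dots,\mathcal I_s$ of $n$ columns form a *forced path of length $s$ and gain $c\geqslant 1$* if, for every $t<s$, the set $\mathcal I_{t+1}$ is obtained from $\mathcal I_t$ by one exchange,
$$\mathcal V^2(R_{\mathcal I_{t+1}})>c\,\mathcal V^2(R_{\mathcal I_t}),$$
and every other exchange in $\mathcal I_t$ strictly decreases the volume.

Let $n/r$ be bounded and let $N$ be a large fixed power of $r$. We prove that for any given $s\leqslant\exp(r^{1/3}/16)$ a Haar matrix with high probability contains a forced path of length $s$ and gain $1+r^{-7}/s$. For $n=r$, paths of superpolynomial length exist already for $N=2r$. We also find how badly conditioned a local maximum can be. For $n-r\leqslant\sqrt r$ the bound of [1] is attained up to logarithms. For $n=2r-1$ it can be improved by a factor of order $\sqrt{r\ln N}$, and by no more.

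Exponentially long local search on specially built inputs is classical [3]. Noise usually removes it. The $k$-means method [4], 2-opt [5] and local Max-Cut on complete graphs [6] have polynomial smoothed bounds that hold for all starting points. Our result excludes such a bound for volume maximization with $c=1$, even when the input is pure noise. The closest result we know is due to Michel and Scott [7]. They found superpolynomial improving sequences for 3-FLIP on specially built graphs with perturbed weights.

The proof plants the required submatrix and then transfers it to the unmodified random matrix. Planting is used in this way for random constraint problems [8], and our condition for the transfer is the spread condition of [9]. The planted path is a version of the recursive Max-Cut construction in [7], with different weights.

## 2 | KNOWN BOUNDS AND THEIR IMPROVEMENT FOR RANDOM MATRICES

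Put $k=n-r$ and $\Lambda=\ln N$. We fix $\alpha\geqslant1$ and $\gamma\geqslant\gamma_0$, where $\gamma_0=\gamma_0(\alpha)\geqslant 9$ is a sufficiently large constant, and assume
$$r\leqslant n\leqslant\alpha r,\qquad r^{\gamma_0}\leqslant N\leqslant r^{\gamma}.\tag{1}$$
Table 1 compares our results with the earlier ones.

**Table 1** Bounds for locally maximum volume search.

| Setting | $\Vert\hat R^+\Vert_2^2/\Vert R^+\Vert_2^2$ for $c=1$ | Exchanges |
|---|---|---|
| Any $R$, pivoted start [1] | $\leqslant1+\frac{r(N-n)}{k+1}$ | $\leqslant2r\log_cn$ |
| Any $R$, initialization of [10] | the same | $O(r\log\log r+r/\ln c)$ |
| Haar matrices, experiments [1] | about $\frac N{k+1}$ or less | $\leqslant n$ for $c=1$ |
| NEW: Haar matrices under (1), worst start | order $\frac{Nr}{k\Lambda}\min\{1,\frac{\sqrt{r\Lambda}}k\}$ for $k\geqslant\Lambda$ | $\geqslant\lfloor\min\{e^{r^{1/3}/16},\frac{r^{-7}}{c-1}\}\rfloor$ |

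The letter $C$ and the symbol $O(\cdot)$ denote constants that depend only on $\alpha$ and may change between occurrences. We take $r$ large in terms of $\alpha$ and $\gamma$. "With high probability" (w.h.p.) means with probability tending to 1 as $r\to\infty$, uniformly in the remaining parameters.

A *Gaussian* matrix has independent standard normal entries. If $G\in\mathbb R^{r\times N}$ is Gaussian, then $V=(GG^T)^{-1/2}G$ is a Haar matrix with orthonormal rows, and $\|V^+\|_2=1$. Volume ratios are the same in $G$, in $V$, and in $AV$ for any nonsingular $A$.

We use three standard tail bounds.

* **(T1)** [11] The singular values of a Gaussian $l\times j$ matrix, $j\leqslant l$, are within $\sqrt j+t$ of $\sqrt l$, except with probability at most $2e^{-t^2/2}$.
* **(T2)** [12] If $a_i\geqslant0$ and $\zeta_i$ are independent standard normal, then $\sum a_i\zeta_i^2\leqslant\sum a_i+2\sqrt{t\sum a_i^2}+2t\max a_i$, except with probability at most $e^{-t}$.
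* **(T3)** [13] A given diagonal entry of a uniformly random orthogonal projector of rank $j$ in $\mathbb R^p$ is at most $(j+2\sqrt{jt}+2t)/p$, except with probability at most $e^{-t}$.

By (T1), w.h.p. all sets $\mathcal I$ of $n$ columns satisfy
$$\tfrac12N\|G_{\mathcal I}^+\|_2^2\leqslant\|V_{\mathcal I}^+\|_2^2\leqslant2N\|G_{\mathcal I}^+\|_2^2.\tag2$$
We also need an estimate from the proof of theorem 1 in [1]. If no exchange multiplies $\mathcal V^2(\hat R)$ by more than $c$, then every unselected column $g$ satisfies
$$\|\hat R^+g\|_2^2\leqslant\frac{r+(c-1)n}{k+1}.\tag3$$

We begin with what randomness does give.

**Proposition 1.** Under (1), w.h.p. every $r\times n$ submatrix $\hat V$ of $V$ with locally maximum volume satisfies
$$\|\hat V^+\|_2^2\leqslant C\frac{Nr}{(k+1)\Lambda}\min\left\{1,\frac{\sqrt{r\Lambda}}{k+1}\right\}.$$

*Proof.* Take a $1/2$-net of the unit sphere of $\mathbb R^r$ with at most $5^r$ points. For a point $u$ of the net, let $\mathcal J_u$ consist of the columns $g$ of $G$ with $(u^Tg)^2\geqslant\Lambda$. Its size is binomial with mean $N^{1/2-o(1)}$, so w.h.p. $|\mathcal J_u|\geqslant r^3$ for all $u$.

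Write these columns in an orthonormal basis that starts with $u$. Given the first row, the other rows are Gaussian. Normalize the first row and divide the others by $\sqrt{|\mathcal J_u|}$. By (T1), the Gram matrix of the rows is then within $C/r$ of the identity, except with probability $4e^{-2r}$. Hence w.h.p., for all $u$ in the net,
$$\frac1{|\mathcal J_u|}\sum_{g\in\mathcal J_u}gg^T\succeq(1-C/r)\left(I+(\Lambda-1)uu^T\right).$$

Let $G_{\mathcal I}$ have locally maximum volume and put $M=G_{\mathcal I}G_{\mathcal I}^T$. Multiply the last inequality by $M^{-1}$ and take the trace. Unselected columns obey (3) with $c=1$, and the values $g^TM^{-1}g$ of the selected columns sum to $r$. Choosing $u$ within $1/2$ of a leading eigenvector of $M^{-1}$, we obtain
$$\|M^{-1}\|_2\leqslant\frac2\Lambda\left(\frac{r+C}{k+1}-\operatorname{tr}M^{-1}\right).\tag4$$
Together with (2), this settles the case $k+1\leqslant\sqrt{r\Lambda}$.

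For larger $k$ we bound the trace from below. For a fixed set $\mathcal I$ the eigenvalues of $M$ have density proportional to $\prod\lambda_i^{(k-1)/2}e^{-\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|$. Put $S_j=\operatorname{tr}M^{-j}$, and let $\mathbb E_t$ refer to this density reweighted by $e^{-tS_1}$, $t\geqslant0$. Integration by parts with the vector fields $\sum\partial_i$ and $\sum\lambda_i^{-1}\partial_i$ gives
$$(k-1)\mathbb E_tS_1+2t\,\mathbb E_tS_2=r,\qquad(k-2)\mathbb E_tS_2+2t\,\mathbb E_tS_3=\mathbb E_t(S_1+S_1^2).$$
The last expectation decreases in $t$. At $t=0$ it is at most $Cr^2/k^2$, because each diagonal entry of $M^{-1}$ is distributed as $1/\chi^2_{k+1}$. Therefore
$$-\frac d{dt}\ln\mathbb Ee^{-tS_1}=\mathbb E_tS_1\geqslant\frac r{k-1}-\frac{Ctr^2}{k^4}.$$
Integration and Markov's inequality give $\mathbb P(S_1\leqslant\frac r{k-1}-x)\leqslant\exp(-x^2k^4/(Cr^2))$. There are at most $N^n$ sets $\mathcal I$, so w.h.p. all of them have $S_1\geqslant\frac r{k+1}-Cr\sqrt{r\Lambda}/k^2$. It remains to substitute this into (4). □

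## 3 | SUBMATRICES WITH A PRESCRIBED SCHUR COMPLEMENT

Both lower bounds come from one construction. We find a submatrix of $G$ that resists exchanges with the other columns, and whose Gram matrix has a Schur complement prescribed to exponential accuracy.

Let $\mathbb G$ denote the standard Gaussian measure in any dimension. Call a random matrix $\Phi\in\mathbb R^{r\times p}$ *$\rho$-spread on an event $\mathcal G$* if, for all column sets $T$ and all measurable $A$,
$$\mathbb P(\Phi_T\in A,\ \mathcal G)\leqslant\rho^{|T|}\,\mathbb G(A).$$

**Lemma 1.** Let $\Phi$ be $\rho$-spread on $\mathcal G$, and let $G'\in\mathbb R^{r\times(N'-p)}$ be Gaussian and independent of $\Phi$ and $\mathcal G$. Let $\mathcal E$ be a measurable set of pairs of matrices, and put $\ell=\lfloor N'/p\rfloor$. Then a Gaussian $G\in\mathbb R^{r\times N'}$ has a set $\mathcal J$ of $p$ columns with $(G_{\mathcal J},G_{\mathcal J^c})\in\mathcal E$ with probability at least
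$$\mathbb P\big((\Phi,G')\in\mathcal E,\ \mathcal G\big)^2\,e^{-p\rho/\ell}.$$

*Proof.* Let $f$ be the density of the measure $A\mapsto\mathbb P(\Phi\in A,\mathcal G)$ with respect to $\mathbb G$. Its marginals satisfy $f_T\leqslant\rho^{|T|}$ and $\int f_T\,d\mathbb G\leqslant1$, so $\int f_T^2\,d\mathbb G\leqslant\rho^{|T|}$.

Take $p$ consecutive groups of $\ell$ columns, and let $\mathcal J$ range over the sets with one column in each group. Put
$$S=\ell^{-p}\sum_{\mathcal J}f(G_{\mathcal J})\,\mathbf 1\{(G_{\mathcal J},G_{\mathcal J^c})\in\mathcal E\}.$$
Then $\mathbb ES=\mathbb P((\Phi,G')\in\mathcal E,\mathcal G)$. The fraction of pairs $\mathcal J,\mathcal J'$ that agree exactly in the groups $T$ is at most $\ell^{-|T|}$. For such a pair, $\mathbb Ef(G_{\mathcal J})f(G_{\mathcal J'})=\int f_T^2\,d\mathbb G$. Dropping the indicators gives $\mathbb ES^2\leqslant(1+\rho/\ell)^p$. Finally, $\mathbb P(S>0)\geqslant(\mathbb ES)^2/\mathbb ES^2$. □

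We now define the planted matrix. Let the integers $q,d,p$ satisfy
$$r^{1/4}\leqslant q\leqslant r^{1/3},\qquad q\leqslant2d,\qquad p=r-q+d\leqslant\alpha r.\tag5$$
Call a positive semidefinite $\Omega\in\mathbb R^{q\times q}$ *admissible* if
$$\operatorname{rank}\Omega\leqslant d,\qquad\|\Omega^{1/2}-\sqrt d\,I\|_F^2\leqslant\alpha r,\qquad\text{and }\ \Omega\succeq r^{-2}I\ \text{ when }d\geqslant q.$$

Put $\theta=d/p$ and $z=\max\{\theta,1/4\}$. Then $z\leqslant z_0=1-1/(2\alpha)$ and $d/z=\min\{p,4d\}$. Fix $\eta=\eta(\alpha)\in(0,1/4]$ with $(1+2\eta)^3z_0^{1/8}\leqslant1$. For $1\leqslant i\leqslant r-q$ put $d_i=p-i+1$ and
$$b^2=\frac{4p\Lambda z^{3/4}}{1-z},\qquad\varepsilon_i=\begin{cases}\min\{\eta,\,b/d_i\},&d_i\leqslant\max\{4d,\sqrt p\},\\0,&\text{otherwise.}\end{cases}$$

The planted matrix is $\Phi=\begin{bmatrix}F\\F'\end{bmatrix}\in\mathbb R^{r\times p}$. The $r-q$ rows of $F$ are drawn in order. Row $i$ has distribution $\mathcal N(0,I+\varepsilon_iQ_i)$, where $Q_i$ is the projector, of rank $d_i$, onto the orthogonal complement of the previous rows.

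Let $Q$ be the projector onto $\ker F$, which has rank $d$, and let $P=I-Q$. Given $F$, the block $F'\in\mathbb R^{q\times p}$ is Gaussian conditioned on
$$\|W-\Omega\|_2\leqslant e^{-r^{1/3}},\qquad W=F'QF'^T.\tag6$$
Here $W$ is the Schur complement of $FF^T$ in $\Phi\Phi^T$. The distribution of $\Phi$ is invariant under right multiplication by orthogonal matrices.

**Lemma 2.** For admissible $\Omega$, a Gaussian $F'$ satisfies (6) with probability at least $r^{-Cr}$.

*Proof.* The matrix $W$ is distributed as $YY^T$ with Gaussian $Y\in\mathbb R^{q\times d}$.

Let $d<q$. Write $\Omega=Y_*Y_*^T$ with $Y_*\in\mathbb R^{q\times d}$, so that $\|Y_*\|_F^2\leqslant Cr$. For (6) it suffices that the entries of $Y-Y_*$ are at most $r^{-2}e^{-r^{1/3}}$ in modulus. Since $qd\leqslant r^{2/3}$, this has probability at least $e^{-Cr}$.

Let $d\geqslant q$. The set (6) has volume at least $e^{-Cr}$ in the space of symmetric matrices. For $W$ in this set, denote the eigenvalues of $W/d$ by $t_i$. By Stirling's formula the Wishart density satisfies
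$$\frac{(\det W)^{(d-q-1)/2}e^{-\operatorname{tr}W/2}}{2^{dq/2}\,\Gamma_q(d/2)}\geqslant r^{-Cq^2}\exp\Big(-\frac d2\sum_i(t_i-1-\ln t_i)\Big).$$
We have $t_i\geqslant r^{-4}$, hence $t_i-1-\ln t_i\leqslant C(\sqrt{t_i}-1)^2\ln r$. Admissibility gives $d\sum(\sqrt{t_i}-1)^2\leqslant Cr$, which completes the proof. □

The value of $b$ has to meet two opposite requirements. The next lemma shows that it is small enough for $\Phi$ to occur among $N$ Gaussian columns.

**Lemma 3.** For admissible $\Omega$, the matrix $\Phi$ is $N^{1-\eta}r^C$-spread on an event of probability $1-o(1)$.

*Proof.* We repeatedly use $\sum_{T\ne\emptyset}r^{-2|T|}=o(1)$.

*The block $F$.* Fix $T\neq\emptyset$. Let $\phi_i$ be the density of $\mathcal N(0,I+\varepsilon_i(Q_i)_{TT})$ with respect to $\mathbb G$, evaluated at row $i$ of $F_T$. Put $\mathcal L_T=\prod_i\phi_i$. Integrating out the rows from the last to the first gives
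$$\mathbb E\big[\mathcal L_T^{-1}\mathbf 1\{F_T\in A\}\big]=\mathbb G(A).\tag7$$
Let $u$ run over the eigenvalues of $\varepsilon_i(Q_i)_{TT}$, which lie in $[0,\varepsilon_i]$. Given the previous rows,
$$\mathbb E\phi_i^\eta=\prod_u(1+u)^{-\eta/2}(1-\eta u)^{-1/2}\leqslant\exp\Big(\frac{\eta(1+2\eta)}4\sum_uu^2\Big)\leqslant\exp\Big(\frac{\eta(1+2\eta)}4\varepsilon_i^2\operatorname{tr}(Q_i)_{TT}\Big).$$
Thus the product over $i$ of $\phi_i^\eta$ divided by the right-hand side has expectation at most 1.

By (T3), the event $\mathcal D$ that $(Q_i)_{vv}\leqslant(1+\eta)d_i/p$ for all $i,v$ holds w.h.p. Also, since $\ln(1/z)\leqslant(1-z)/\sqrt z$,
$$\sum_i\frac{\varepsilon_i^2d_i}{4p}\leqslant1+\frac{b^2}{4p}\ln\frac1z\leqslant1+z^{1/4}\Lambda.$$
The term 1 accounts for the rows with $d_i\leqslant\sqrt p$. As $(1+2\eta)^2z^{1/4}\leqslant1-\eta$, we get $\mathbb E[\mathcal L_T^\eta\mathbf 1_{\mathcal D}]\leqslant(CN^{1-\eta})^{\eta|T|}$. By Markov's inequality, w.h.p.
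$$\mathcal L_T\leqslant(CN^{1-\eta}r^{2/\eta})^{|T|}\quad\text{for all }T.$$
This event depends only on $F$, and by (7) the block $F$ is $N^{1-\eta}r^C$-spread on it.

*The block $F'$.* By Fubini's theorem it remains to find an event $\mathcal G'$ of probability $1-o(1)$ such that
$$\mathbb P(F'_T\in A,\ \mathcal G'\mid F)\leqslant r^{C|T|}\,\mathbb G(A).\tag8$$

The projector $P$ is distributed as $H^T(HH^T)^{-1}H\succeq H^TH/\|H\|_2^2$ with Gaussian $H\in\mathbb R^{(r-q)\times p}$. By (T1) and a union bound, there is $C_0=C_0(\alpha)$ such that w.h.p. $P_{TT}\succeq I/C_0$ for all $|T|\leqslant p/C_0$. For $|T|>p/C_0$, inequality (8) follows from lemma 2, whatever $\mathcal G'$ is.

For smaller $T$ we use a coupling. Let the rows of $Z\in\mathbb R^{d\times p}$ be a uniformly random orthonormal basis of $\ker F$. Write
$$F'=\Gamma P+YZ,\qquad F'_0=\Gamma P+Y_0Z.$$
Here $\Gamma\in\mathbb R^{q\times p}$ and $Y_0\in\mathbb R^{q\times d}$ are Gaussian, and $Y$ is Gaussian conditioned on $W=YY^T$ satisfying (6). These three matrices are independent of each other and of $(F,Z)$. Then $F'$ has the required distribution, and $F_0'$ is Gaussian and independent of $F$.

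If $d\geqslant q$, replace $Y$ by $[(YY^T)^{1/2},0]$, and do the same with $Y_0$. This changes neither distribution, because the basis $Z$ is uniform. Now w.h.p. $\|Y-Y_0\|_F^2\leqslant Cr$. For $d\geqslant q$ this follows from admissibility and
$$\mathbb E\|(Y_0Y_0^T)^{1/2}-\sqrt d\,I\|_F^2\leqslant\mathbb E\|Y_0Y_0^T-dI\|_F^2/d=q(q+1).$$
For $d<q$ it follows from $\|Y\|_F^2\leqslant Cr$ and $\mathbb E\|Y_0\|_F^2=qd$.

For each right singular vector $w$ of $Y-Y_0$, the vector $Z^Tw$ is uniform on the sphere. So by (T3), w.h.p. every column of $(Y-Y_0)Z$ has squared length at most $C\ln r$.

Condition on $F,Z,Y,Y_0$ for which this bound and the bounds on $P_{TT}$ hold. Then $F'_T$ and $(F'_0)_T$ are normal, with independent rows of covariance $P_{TT}$, and their means differ by $(Y-Y_0)Z_T$. The logarithm of the ratio of their densities, evaluated at $F'_T$, has distribution $\mathcal N(x/2,x)$ with $x\leqslant C|T|\ln r$. Hence this ratio is at most $r^{C|T|}$, except with probability $r^{-2|T|}$.

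Let $\mathcal G'$ be the intersection of these events over all $|T|\leqslant p/C_0$ with the conditions just imposed on $F,Z,Y,Y_0$. Averaging over $Z,Y,Y_0$ gives (8). □

The second requirement is that $b$ is large enough to keep all the other columns out. Put
$$\psi=\min\{1,\sqrt{r\Lambda}/d\},\qquad\nu=\sqrt{(\ln r)/d}.$$

**Lemma 4.** There is a nonrandom number $\beta$, independent of $\Omega$, with
$$\psi/C\leqslant\beta\leqslant\ln(p/d),\qquad\nu\leqslant\beta/16,\qquad q/d=o(\beta),\tag9$$
and with the following property. Take at most $N$ Gaussian vectors $g\in\mathbb R^{r-q}$ independent of $F$. Then w.h.p. all of them satisfy $1+\|F^+g\|_2^2\leqslant\frac pde^{-\beta}$, and the first one satisfies $1+\|F^+g\|_2^2\geqslant\frac p{2d}e^{-\beta}$.

*Proof.* Let $L$ be the lower triangular Cholesky factor of $FF^T$. Its entries are independent. Those below the diagonal are standard normal, and $L_{ii}^2$ is distributed as $(1+\varepsilon_i)\chi^2_{d_i}$. Put $a_i=L_{ii}^{-2}$ and $u=L^{-1}g$. Given the diagonal of $L$, the numbers
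$$\zeta_i=\Big(g_i-\sum_{j<i}L_{ij}u_j\Big)\Big/\Big(1+\sum_{j<i}u_j^2\Big)^{1/2}$$
are independent and standard normal. Forward substitution gives
$$1+\|F^+g\|_2^2=1+\|u\|_2^2=\prod_i(1+a_i\zeta_i^2).\tag{10}$$

Define
$$\kappa=\sum_i\frac{\varepsilon_i}{(1+\varepsilon_i)d_i},\qquad\omega=2(1+\eta)\sqrt{\Lambda(1-\theta)/d},\qquad\beta=\kappa-\omega.$$
Note that $\omega=o(1)$. The sum $\sum a_i$ has mean $\ln(p/d)-\kappa+O(1/d)$ and variance $O(d^{-2})$. By Chebyshev's inequality and (T1), w.h.p.
$$\sum a_i=\ln\frac pd-\kappa+O\Big(\frac{\ln r}d\Big),\qquad\max_i d_ia_i\leqslant1+o(1),\qquad\sum a_i^2\leqslant(1+o(1))\frac{1-\theta}d.$$

Apply (T2) with $t=(1+\eta)\Lambda$. Except with probability $N^{-1-\eta}$, the logarithm of (10) is at most $\ln(p/d)-\kappa+\omega$. A union bound proves the upper estimate.

The same logarithm is at least $\sum a_i\zeta_i^2-\frac12\sum a_i^2\zeta_i^4$. The conditional variance of the first sum and the conditional mean of the second are $O(1/d)$. This proves the lower estimate.

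It remains to check (9). For $d<d_i\leqslant d/z$ we have $\varepsilon_i\geqslant\min\{\eta d,b\}/d_i$. Also $\theta(1-\theta)\leqslant z(1-z)$. Consequently,
$$\kappa\geqslant\frac{1-z}{1+2\eta}\min\Big\{\eta,\frac bd\Big\},\qquad\omega\leqslant(1+\eta)z^{1/8}(1-z)\frac bd.$$
If $b\leqslant\eta d$, the choice of $\eta$ gives $\omega\leqslant\kappa/(1+2\eta)$. If $b>\eta d$, the same inequality follows from $\omega=o(1)$. Hence
$$\psi/C\leqslant\eta\kappa\leqslant\beta\leqslant\kappa\leqslant\ln(p/d).$$
Next, $\nu=o(1)$ and $d\leqslant\alpha r$ imply $\nu\leqslant\psi\sqrt{\alpha/\gamma_0}$. This is at most $\beta/16$ if $\gamma_0$ is large.

Finally, if $d>r^{2/5}$, then $q/d=o(\psi)$. If $d\leqslant r^{2/5}$, the rows with $d_i\leqslant\sqrt p$ give $\kappa\geqslant(\ln r)/C$, while $q/d\leqslant2$. □

We can now return to an unmodified Gaussian matrix. Split a column $g$ into $g_1\in\mathbb R^{r-q}$ and $g_2\in\mathbb R^q$, and put
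$$y=F^+g_1,\qquad\xi=\frac{g_2-F'y}{\sqrt{1+\|y\|_2^2}}.$$

**Proposition 2.** Assume (1) and (5). Let $\Omega$ be admissible and let $N/2\leqslant N'\leqslant N$. Then w.h.p. a Gaussian $r\times N'$ matrix has an $r\times p$ submatrix $\Phi=\begin{bmatrix}F\\F'\end{bmatrix}$ that satisfies (6) and has the following properties, for all the other columns $g$ and all $v\leqslant p$:

(a) $1+\|y\|_2^2\leqslant\frac pde^{-\beta}$, $\ \|\xi\|_2^2\leqslant2q$ and $\ \xi_q^2\leqslant3\Lambda$;

(b) $Q_{vv}+y_v^2/(1+\|y\|_2^2)\leqslant(1+3\nu)d/p$;

(c) if $p\geqslant r$, the $v$-th diagonal entry of the projector onto $\ker[\Phi,g]$ is at most $6(p-r+\Lambda)/p$;

(d) $1+\|e_q^TF'F^+\|_2^2\geqslant\frac p{2d}e^{-\beta}$.

*Proof.* If $\gamma_0$ is large, the value $\rho=N^{1-\eta}r^C$ of lemma 3 gives $p\rho/\ell=o(1)$ in lemma 1. So it suffices to prove that (a)–(d) hold w.h.p. for the planted $\Phi$ and independent Gaussian columns $g$.

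The first part of (a) is lemma 4. Since $F'y=\Gamma y$, the vector $\xi$ is standard normal, and the rest of (a) follows by a union bound.

By right invariance, the projector $Q$ and the direction of $y$ are uniformly distributed. Apply (T3) with $t=2\ln r$ to the former and with $t=2\Lambda$ to the latter. The left side of (b) is then at most
$$\big(d+2\sqrt{2d\ln r}+4\ln r+5\Lambda\big)/p,$$
which proves (b). The kernel of $[\Phi,g]$ is the orthogonal sum of $\ker\Phi$ and the line through $(-\Phi^+g,1)$. So the same argument, with $p-r$ in place of $d$, proves (c).

Given $F$, the norm $\|e_q^TF'F^+\|_2=\|e_q^T\Gamma F^+\|_2$ is distributed as $\|F^+g_1\|_2$. Thus (d) follows from lemma 4. □

## 4 | RESULTS

Proposition 2 reduces the comparison of volumes to $q\times q$ determinants.

**Lemma 5.** Let $\Phi$ be as in proposition 2, and let $A=\begin{bmatrix}F&0\\F'&X\end{bmatrix}$, where $X$ is arbitrary and may be empty. Then
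$$\mathcal V^2(A)=\det(FF^T)\det(W+XX^T),$$
$$\mathcal V^2([A,g])=\det(FF^T)\,(1+\|y\|_2^2)\det(W+XX^T+\xi\xi^T).$$
Deleting a column of $\Phi$ from $A$ or from $[A,g]$ multiplies the squared volume by at most $(1+3\nu)d/p$.

*Proof.* The squared volume is the product of two factors. One is the squared volume of the upper rows. The other is the Gram determinant of the lower rows after projection onto the kernel of the upper ones. The kernel of $[F,0,g_1]$ is the orthogonal sum of $\ker F$, the coordinate space of the columns of $X$, and the line through $(-y,0,1)$. For $A$ the last summand is absent. This gives both formulas.

Deleting column $v$ multiplies the squared volume by the $v$-th diagonal entry of the projector onto the kernel of the whole matrix. This kernel lies in the kernel of the upper rows, so (b) applies. □

Our first theorem shows that proposition 1 is sharp for $k\geqslant\Lambda$, and sharp up to a factor $O(\Lambda)$ for smaller $k$.

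**Theorem 1.** Under (1), w.h.p. $V$ has an $r\times n$ submatrix $\hat V$ of locally maximum volume with
$$\|\hat V^+\|_2^2\geqslant\frac1C\,\frac{Nr}{(k+\Lambda)\Lambda}\min\left\{1,\frac{\sqrt{r\Lambda}}{k+1}\right\}.$$

*Proof.* Take $q=\lfloor r^{1/3}\rfloor$, $d=k+q$ and $p=n$. By (9) there is $C_1=C_1(\alpha)\geqslant 1$ with $e^{-\beta/2}\leqslant1-\psi/C_1$. Put
$$\Omega=\operatorname{diag}(d,\dots,d,\sigma^2),\qquad\sigma^2=\frac{25C_1e^{-\beta}\Lambda(k+\Lambda)}{d\,\psi}.$$
Then $1/p\leqslant\sigma^2\leqslant d$, so $\Omega$ is admissible. Let $\Phi$ be the submatrix of $G$ given by proposition 2.

By lemma 5, (6) and (a), appending a column multiplies the squared volume by
$$(1+\|y\|_2^2)(1+\xi^TW^{-1}\xi)\leqslant\frac pde^{-\beta}\Big(1+\frac{3q}d\Big)+\frac pde^{-\beta}\frac{4\Lambda}{\sigma^2}.$$
We bound the effect of the subsequent deletion by lemma 5 in the first term and by (c) in the second. An exchange therefore multiplies the squared volume by at most
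$$e^{-\beta}(1+3\nu)\Big(1+\frac{3q}d\Big)+\frac{24\psi}{25C_1}\leqslant e^{-\beta/2}+\frac{24\psi}{25C_1}<1.$$
So $\Phi$ has locally maximum volume.

For $u^T=(-e_q^TF'F^+,\,e_q^T)$ we have $u^T\Phi=e_q^TF'Q$, and hence $\|u^T\Phi\|_2^2=W_{qq}\leqslant2\sigma^2$. By (d),
$$\|\Phi^+\|_2^2\geqslant\frac{\|u\|_2^2}{2\sigma^2}\geqslant\frac{n\psi}{100C_1\Lambda(k+\Lambda)}.$$
It remains to use (2) and $\psi\geqslant\frac12\min\{1,\sqrt{r\Lambda}/(k+1)\}$. □

Table 2 lists three special cases. The first and the last are the values of $n$ used for the norm tests in table 4 of [1].

**Table 2** Order of $\|\hat V^+\|_2^2$ for locally maximum volume submatrices under (1).

| Columns | General bound [1] | Worst local maximum in a Haar matrix | Benchmark $\frac N{k+1}$ of [1] |
|---|---|---|---|
| $n=r$ | $Nr$ | between $Nr/\Lambda^2$ and $Nr/\Lambda$ | $N$ |
| $n=r+\lceil\sqrt r\rceil$ | $N\sqrt r$ | $N\sqrt r/\Lambda$ | $N/\sqrt r$ |
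| $n=2r-1$ | $N$ | $N/\sqrt{r\Lambda}$ | $N/r$ |

To obtain a long path, we encode a slow search over sign vectors in $\Omega$. The following lemma is proved in Appendix A.

**Lemma 6.** Let $s\geqslant1$ and $m\geqslant8\log_3s+20$ be integers. There are a symmetric $D\in\mathbb R^{m\times m}$ with $\|D\|_2\leqslant1$, whose nonzero entries form a bipartite graph, and vectors $x^0,\dots,x^s\in\{\pm1\}^m$ with the following property. For $t<s$, the vector $x^{t+1}$ is obtained from $x^t$ by one sign change, which raises $E(x)=x^TDx/2$ by at least $1/(23s)$. Every other sign change in $x^t$ lowers $E$ by at least $1/(23s)$.

From now on $m=\lfloor(r^{1/3}-1)/2\rfloor$ and $q=2m+1$.

**Lemma 7.** Let $1\leqslant s\leqslant\exp(r^{1/3}/16)$ and $\Delta=r^{-6}/(20s)$. There are a positive semidefinite $K\in\mathbb R^{q\times q}$ with diagonal entries at most $1+2r^{-2}$, and index sets $U_0,\dots,U_s$ of size $m+1$, such that:

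* $\det K_{U_tU_t}=1+o(1/r)$ for all $t$;
* for $t<s$, the set $U_{t+1}$ is obtained from $U_t$ by one exchange, which raises the principal minor by at least $\Delta$;
* for $t<s$, every other exchange in $U_t$ lowers the minor by at least $\Delta$.

In addition, we may require either of the following: (I) $\|K-I\|_2\leqslant2r^{-1/2}$; (II) $\operatorname{rank}K=m+1$ and $\|K\|_2\leqslant3$.

*Proof.* Take $D$ from lemma 6 and put $\delta=r^{-2}$. The indices are $0$ and the pairs $(i,a)$ with $1\leqslant i\leqslant m$, $a=\pm1$. Let $U(x)=\{0\}\cup\{(i,x_i):i\leqslant m\}$ and $U_t=U(x^t)$. An exchange in $U(x)$ either changes one sign or produces a set containing both $(i,1)$ and $(i,-1)$ for some $i$.

For (I), put $S=(I-\delta D)^{-1}$ and define the symmetric matrix $K$ by
$$K_{00}=1,\qquad K_{0,(i,a)}=a\delta,\qquad K_{(i,1),(i,-1)}=r^{-1/2},$$
and $K_{(i,a),(j,a')}=S_{ij}$ in all the remaining positions. Then $\|K-I\|_2\leqslant2r^{-1/2}$. The Schur complement formula gives
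$$\det K_{U(x)U(x)}=\det S\cdot\big(1-m\delta^2+2\delta^3E(x)\big).$$
By Fischer's inequality, a minor containing both $(i,\pm1)$ is at most $1-1/r+o(1/r)$.

For (II), let $\mathcal A$ and $\mathcal B$ be the two parts of the graph of $D$. Let $K$ be the Gram matrix of the following vectors in the span of orthonormal vectors $e_0,\dots,e_m$:
$$w_0=e_0+\delta\sum_{i\in\mathcal A}e_i,\qquad w_{(i,a)}=e_i+a\delta\sum_{j\in\mathcal B}D_{ij}e_j\ \ (i\in\mathcal A),\qquad w_{(j,a)}=e_j+a\delta e_0\ \ (j\in\mathcal B).$$
Then $\operatorname{rank}K=m+1$ and $\|K\|_2=2+o(1)$. Only the identity and the cycles $(0\,i\,j)$ contribute to the determinant of the vectors indexed by $U(x)$. Hence
$$\det K_{U(x)U(x)}=\big(1+\delta^3E(x)\big)^2.$$
A minor containing both $(i,\pm1)$ is $O(\delta^2)$, since these two vectors differ by $O(\delta)$.

In both cases the diagonal entries are at most $1+2\delta$. The minor at $U(x)$ is $1+O(m\delta)$ and is a function of $E(x)$ with derivative $(2+o(1))\delta^3$. Lemma 6 completes the proof. □

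**Theorem 2.** Assume (1), and let $s$ be an integer with $1\leqslant s\leqslant\exp(r^{1/3}/16)$. Then w.h.p. $V$ contains a forced path of $r\times n$ submatrices of length $s$ and gain $1+r^{-7}/s$.

*Proof.* We work with $G$. Take $p=n-m$ and $d=k+m+1$, so that (5) holds, and put
$$\tau=(1+4\nu)d/p.$$
Choose $K$ of type (I) if $d\geqslant q$, and of type (II) otherwise. In both cases $\|\tau K\|_2\leqslant z_0+o(1)$.

Call the first $q$ columns of $G$ *special* and condition on them. After a rotation they form a matrix $\begin{bmatrix}0\\X\end{bmatrix}$ with $X\in\mathbb R^{q\times q}$, and the other columns are still Gaussian. By (T1), w.h.p. the singular values of $X$ are within $2\sqrt q$ of $\sqrt r$. Put
$$\Omega=X\big((I-\tau K)^{-1}-I\big)X^T.$$
In case (I) the eigenvalues of $\Omega^{1/2}$ are $\sqrt d\,\big(1+O(\nu+\sqrt{q/r})\big)$. In case (II) we have $\operatorname{rank}\Omega=m+1\leqslant d$ and $\|\Omega\|_2=O(d)=O(r^{1/3})$. In both cases $\|\Omega^{1/2}-\sqrt d\,I\|_F^2=O(r^{2/3})$, and $\Omega$ is admissible. Apply proposition 2 to the $N-q$ nonspecial columns to obtain $\Phi$. Call the remaining nonspecial columns *ordinary*.

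Put $H=X^{-1}WX^{-T}$ and $K'=\tau^{-1}\big(I-(I+H)^{-1}\big)$. By (6), $\|K'-K\|_2\leqslant ne^{-r^{1/3}}$. So the minors of order $m+1$ of $K'$ and $K$ differ by at most $(m+1)4^mne^{-r^{1/3}}=o(\Delta)$.

For a set $U$ of special columns, let $\mathcal I(U)$ consist of the columns of $\Phi$ and the special columns *outside* $U$. It has $n$ elements when $|U|=m+1$. Let $I_U$ be the coordinate projector onto $U$. Then $\det(I+H-I_U)=\det(I+H)\det(\tau K'_{UU})$, and lemma 5 gives
$$\mathcal V^2(G_{\mathcal I(U)})=\mathcal C\,\tau^{|U|}\det K'_{UU},\qquad\mathcal C=\det(FF^T)(\det X)^2\det(I+H).\tag{11}$$
We claim that the sets $\mathcal I_t=\mathcal I(U_t)$ form the required path.

Appending an ordinary column $g$ multiplies (11) by $1+\|y\|_2^2$ and replaces $H$ by $H+uu^T$, where $u=X^{-1}\xi$ and $\|u\|_2^2\leqslant4q/r$. This replacement multiplies $\det(I+H)$ by at most $1+\|u\|_2^2$. It adds to $K'$ a positive semidefinite matrix of trace at most $\|u\|_2^2/\tau=O(q/d)$.

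Every positive semidefinite $A$ satisfies $\det A\leqslant e^{\operatorname{tr}(A-I)}$. Using the bound on the diagonal of $K$, we obtain for all $U$
$$\frac{\mathcal V^2(G_{\mathcal I(U)})}{\mathcal V^2(G_{\mathcal I_t})}\leqslant\tau^{|U|-m-1}\big(1+o(1/r)\big),\tag{12}$$
$$\frac{\mathcal V^2([G_{\mathcal I(U)},g])}{\mathcal V^2(G_{\mathcal I_t})}\leqslant\tau^{|U|-m-1}\,\frac pd\,e^{-\beta+O(q/d)}<\tau^{|U|-m-2}.\tag{13}$$
The last inequality holds because $4\nu+O(q/d)<\beta$ by (9).

There are four kinds of exchange in $\mathcal I_t$.

1. An ordinary column replaces a special one. The volume decreases, by (13) with $|U|=m+2$.
2. An ordinary column replaces a column of $\Phi$. By (13) with $U=U_t$ and lemma 5, the squared volume is multiplied by less than $(1+3\nu)/(1+4\nu)$.
3. A special column replaces a column of $\Phi$. By (12) with $|U|=m$ and lemma 5, the factor is at most $(1+o(1/r))(1+3\nu)/(1+4\nu)<1$.
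4. A special column replaces a special one. By (11) and lemma 7 the volume decreases, unless the new set is $\mathcal I_{t+1}$. In that case the factor is at least $1+\Delta/2>1+r^{-7}/s$. □

Theorem 2 gives the last entry of table 1, where $r^{-7}/(c-1)$ is read as infinity for $c=1$.

The starting set is not slow because of a small volume. No exchange in $\mathcal I_0$ doubles the squared volume. So (3) and the inequality of arithmetic and geometric means show that its squared volume is within a factor $(2n^2/r)^r\leqslant n^{2r}$ of the maximum. The bound $2r\log_cn$ of [1] therefore holds from this start too. For $e^{-r^{1/3}/16}\leqslant c-1\leqslant r^{-7}$, it is attained up to a polynomial factor in $r$.

For square submatrices the number of columns need not be large.

**Corollary 1.** There is an absolute constant $a>0$ with the following property. For any fixed $\gamma>1$ and $2r\leqslant N\leqslant r^\gamma$, w.h.p. $V$ contains a forced path of $r\times r$ submatrices of gain 1 and length at least $\exp(r^a)$.

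*Proof.* Put $r_1=\lfloor r^{1/\gamma_0(1)}\rfloor$, and let $B$ consist of the first $r-r_1$ columns of $G$. Project the other columns onto the orthogonal complement of the range of $B$. This gives a Gaussian matrix $\bar G$ with $r_1$ rows, which satisfies (1) with another value of $\gamma$. Theorem 2 provides a forced path $\mathcal I_t$ of square submatrices of $\bar G$ of length $s=\lfloor\exp(r_1^{1/3}/16)\rfloor$.

Add the columns of $B$ to every $\mathcal I_t$. Exchanges that keep $B$ have the same volume ratios as in $\bar G$. By Cramer's rule, replacing column $i$ of $B$ by a column $g$ multiplies the volume by the modulus of
$$e_i^TB^+(g-G_{\mathcal I_t}x),\qquad x=\bar G_{\mathcal I_t}^{-1}\bar g.$$
Given $B$ and $\bar G$, this is a centered normal variable of variance $\|e_i^TB^+\|_2^2\,(1+\|x\|_2^2)$.

The first factor is distributed as $1/\chi^2_{r_1+1}$, so w.h.p. it is at most $(1+o(1))/r_1$ for all $i$. The second is the growth of the squared volume when $\bar g$ is appended. By (12) and (13) it is at most $(1+o(1))/\tau\leqslant(2+o(1))r_1^{2/3}$.

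Thus the modulus reaches 1 with probability at most $2\exp(-r_1^{1/3}/5)$. A union bound over the at most $srN$ choices of $t,i,g$ proves the claim with $a=1/(4\gamma_0(1))$. □

## 5 | CONCLUSION

In the range (1), a Haar matrix typically contains both exponentially long forced paths and badly conditioned local maxima. For arbitrary starts, the bound of [1] on the number of exchanges cannot be replaced by one that is polynomial in $r$, $N$ and $\log\frac1{c-1}$. Its spectral norm bound improves by the factor found in proposition 1, and for $n-r\geqslant\ln N$ by no more, up to a constant.

These results do not contradict the experiments of [1]. Our starting sets depend on the matrix, and the constant $\gamma_0$ given by the proofs is large. The results do show that, in this range, any proof of the observed behaviour has to use how the search is started. We have not determined whether theorems 1 and 2 extend to $N$ proportional to $r$, or whether the exponent $1/3$ is optimal.

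## APPENDIX

## A PROOF OF LEMMA 6

We construct quadratic forms $E_i$ in $8i+2$ signs, each with a distinguished input sign and output sign. Let $h_0=3$ and $h_i=3h_{i-1}+6$. The form $E_0$ is twice the product of its input and output.

For $i\geqslant1$ write $h=h_{i-1}$, and denote the input and output of $E_{i-1}$ by $x_{\rm in}$ and $x_{\rm out}$. Introduce new signs $y_0,\dots,y_7$, with input $y_0$ and output $y_7$, and put
$$E_i=E_{i-1}+\sum_{j=0}^6w_jy_jy_{j+1}+h\,x_{\rm in}(y_1-y_3+y_5)+x_{\rm out}(y_2-y_4+y_6),$$
$$(w_0,\dots,w_6)=(3h+5,\ 2h+4,\ 2h+4,\ h+3,\ h+3,\ 2,\ 2).$$

For fixed $u,v\in\{\pm1\}$, consider the function $E_i+h_iu\cdot(\text{input})+v\cdot(\text{output})$. We prove two statements about it by induction.

**Rest.** If all signs equal $u$, then every sign change lowers the function, for either value of $v$.

**Run.** If all signs equal $-u$ and $v=-u$, then there is a sequence of $h_i-1$ sign changes that ends with all signs equal to $u$. The output changes only at the last step. At each step the prescribed change raises the function by 2, and every other change lowers it.

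For $i=0$ the run changes the input and then the output, and both statements are immediate.

Let $i\geqslant1$. By symmetry take $u=1$, and first let $v=-1$. Treat $u$ and $v$ as fixed ends $y_{-1}$ and $y_8$ of the chain, with weights $w_{-1}=h_i$ and $w_7=1$. In phase $j=0,\dots,8$ the signs $y_0,\dots,y_{j-1}$ equal $1$, and $y_j,\dots,y_7$ equal $-1$. The form $E_{i-1}$ then sees the following values of $u'=y_1-y_3+y_5$ and $v'=y_2-y_4+y_6$.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $u'$ | −1 | −1 | 1 | 1 | −1 | −1 | 1 | 1 | 1 |
| $v'$ | −1 | −1 | −1 | 1 | 1 | −1 | −1 | 1 | 1 |

By induction, its signs perform one run in each of the phases 2, 4 and 6, and are at rest otherwise. It remains to examine the chain in phase $j$.

* A sign other than $y_{j-1}$ and $y_j$ agrees with both of its neighbours. The sum of its two chain weights exceeds the modulus of its remaining weight, so changing it lowers the function.
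* Changing $y_j$ adds $2(w_{j-1}-w_j)=2$ for $j=0,7$. For $j=1,3,5$ it adds $2(h+1)-2h=2$, since $x_{\rm in}=u'$. For $j=2,4,6$ it adds $-2v'x_{\rm out}$, which is $-2$ during the inner run and $2$ once that run has ended.
* Changing $y_{j-1}$ back adds $-2$ for $j-1=0,7$. For $j-1=1,3,5$ it adds at most $-2(h+1)+2h=-2$. For $j-1=2,4,6$ it adds $-2v'x_{\rm out}=-2$.

So the run is forced, and its length is $3(h-1)+8=h_i-1$. Phase 8 is the state of rest for $v=-1$. Taking $v=1$ only increases the loss from changing $y_7$. This completes the induction.

Choose the smallest $i$ with $h_i-1\geqslant s$. Then $3^i\leqslant h_i\leqslant9s$, so $l=m-(8i+2)\geqslant2$. Take $l$ further signs $t_1,\dots,t_l$ and consider the form
$$E_i+h_it_1\cdot(\text{input})-t_2\cdot(\text{output})+2h_i\sum_{j<l}t_jt_{j+1}.$$
Start with all $t_j=1$ and all the other signs equal to $-1$. Changing any $t_j$ always lowers the form, so the run is forced. All changes of the form are even integers, so every loss is at least 2.

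Colour $y_j$ and $t_j$ by the parity of $j$, and colour the input and output of $E_0$ even and odd, respectively. Every term joins opposite colours, so the graph is bipartite. The moduli of the weights at any sign sum to at most $5h_i$. Dividing the form by $5h_i$ therefore gives $E(x)=x^TDx/2$ with $\|D\|_2\leqslant1$, and all the changes considered have modulus at least $2/(45s)\geqslant1/(23s)$. The first $s$ steps of the run are the required sequence. □
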